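# Divergence estimates and tests of independence in semiparametric copula models with infinite information

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We obtain the limit laws of rank-based dual $\phi$-divergence estimates and tests, at independence and under contiguous alternatives, without assuming finite Fisher information or a score of bounded variation. Ranks lose nothing asymptotically against known margins, and the estimates attain the optimal rate. This rate is $(n\log n)^{1/2}$ for the Gumbel and Joe copulas, and $n^{1/2}(\log n)^{3/4}$ for the tail dependence coefficient of the Galambos and Hüsler–Reiss copulas. For the Gumbel copula in dimension $d\ge3$ it is $n^{1-1/d}$, and the limit is governed by a Poisson process.*

## 1. Introduction and motivations

A semiparametric copula model specifies the dependence of a random vector up to a parameter and leaves its margins free. Inference is usually based on ranks, through the maximum pseudo-likelihood (MPL) method; see Genest, Ghoudi and Rivest (1995) and Tsukahara (2005).

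Bouzebda and Keziou (2010), hereafter BK, embedded this method in a class of dual $\phi$-divergence procedures. Their main theorem gives a consistent local maximizer that is asymptotically normal at rate $\sqrt n$, and they deduce a $\chi^2$ test of independence. Their aim was to handle families in which independence is a boundary point, of which they list eight.

To recall these families, put $x=-\log u_1$, $y=-\log u_2$, $\bar u_j=1-u_j$, $\ell=-\log C(u_1,u_2)$ and $\mathcal E(z)=(e^{t_1z}-1)/t_1$, with $\mathcal E(z)=z$ if $t_1=0$. The parameter $t$ is chosen so that independence is $t=0$.

| Family | Definition |
|---|---|
| Gumbel | $\ell^{1+t}=x^{1+t}+y^{1+t}$ |
| Joe | $(1-C)^{1+t}=\bar u_1^{1+t}+\bar u_2^{1+t}-(\bar u_1\bar u_2)^{1+t}$ |
| Galambos | $\ell=x+y-(x^{-\theta}+y^{-\theta})^{-1/\theta}$, with $t=2^{-1/\theta}$ |
| Hüsler–Reiss | $\ell=x\Phi(\frac1\theta+\frac\theta2\log\frac xy)+y\Phi(\frac1\theta+\frac\theta2\log\frac yx)$, with $t=2-2\Phi(1/\theta)$ |
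| Clayton | $\mathcal E(\ell)=\mathcal E(x)+\mathcal E(y)$, with $t=t_1$ |
| Gumbel–Barnett | $\ell=x+y+txy$ |
| BB1 | $\mathcal E(\ell)^{1+t_2}=\mathcal E(x)^{1+t_2}+\mathcal E(y)^{1+t_2}$ |
| BB3 | $\mathcal E(\ell^{1+t_2})=\mathcal E(x^{1+t_2})+\mathcal E(y^{1+t_2})$ |

The last two names are those of Joe (1997). In the Galambos and Hüsler–Reiss families, $t$ is the upper tail dependence coefficient.

None of these families satisfies the hypotheses of BK at independence. For Galambos and Hüsler–Reiss, the score with respect to $\theta$ vanishes identically, so their nonsingularity condition (C.3) fails. For the other six, the score is not of bounded variation, so their condition (C.4) fails. For Gumbel, Joe, BB1 and BB3 it is not even square integrable.

We prove a limit theorem that covers the regular case and all eight families. It concerns global maximizers, allows a different rate for each coordinate of the parameter, and holds under local alternatives. It also shows that the rank criterion is asymptotically equal to the criterion computed with known margins, even when the limit is not Gaussian. Fixed parameter values away from independence are not considered.

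Among earlier rank results, Genest, Ghoudi and Rivest (1995) proved that the MPL estimate is efficient at independence in regular models, and Bouzebda and Keziou (2008) treated regular boundary points. Genest and Verret (2005) studied locally most powerful rank tests, and Keziou and Regnault (2017) studied dual estimates of mutual information. Berghaus, Bücher and Volgushev (2017) handled unbounded scores through weighted empirical copula processes. The limit theory in these papers is a $\sqrt n$ theory with square integrable scores.

The closest nonregular result is that of Tawn (1988), who found the $(n\log n)^{1/2}$ behavior of the fully parametric bivariate logistic (Gumbel) model. See also Ramos and Ledford (2005), and Tawn (1990) for higher dimensions. The likelihood theory of Dombry, Engelke and Oesting (2016) includes the Hüsler–Reiss model at interior points. For mixtures whose density ratio is attracted to an $\alpha$-stable law, Battey, McCullagh and Xiang (2024) found that the maximum likelihood estimate leaves the boundary with limiting probability $1-1/\alpha$. Their mechanism also produces the atom in Theorem 5.2. To our knowledge, the rank theory with infinite information is new, and the Galambos and Hüsler–Reiss rates are new even for known margins.

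Section 2 recalls the procedure, Sections 3 and 4 give the general results, and Section 5 applies them. The proofs are collected in the Appendix.

## 2. The inference procedure

Let $\Pi$ be Lebesgue measure on $I=(0,1)^d$ and $\|\cdot\|$ the norm of $L^2(\Pi)$. For vectors, $|\cdot|$ is the maximum norm, and products and quotients are coordinatewise. The letter $K$ denotes a finite constant that may change from line to line.

Let $\Theta=\prod_{i=1}^p[\underline t_i,\bar t_i]$, with $\underline t_i\le0<\bar t_i$, and let $\mathcal C$ be the cone generated by $\Theta$. We consider positive copula densities $c_t(u)$, $t\in\Theta$, continuous in $t$ and continuously differentiable in $u$, with $c_t\equiv1$ if and only if $t=0$.

We observe $n\ge2$ independent vectors with copula density $c_{t_T}$ and unknown continuous margins. Let $U_k$ be the $k$th observation transformed by its margins, and $\hat U_k$ its vector of ranks divided by $n+1$.

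Let $\phi\in C^3(0,\infty)$ satisfy $\phi''>0$ and $\phi(1)=\phi'(1)=0$, normalized by $\phi''(1)=1$. Set
$$\psi(z)=\phi(1/z)-\phi'(1/z)/z,\qquad \rho(z)=-\phi'(1/z)-\psi(z).$$
Then $\psi'(z)=z^{-3}\phi''(1/z)>0$ and $\rho'(z)=(z-1)\psi'(z)$, so $\rho\ge0$. Write
$$f_t=\psi(c_t),\qquad \xi_t=\sqrt{c_t}-1,\qquad R(t)=\Pi\rho(c_t),\qquad \nu_n(f)=\sum_{k=1}^nf(\hat U_k)-n\Pi f.$$
The criterion of BK, which rests on the duality technique of Broniatowski and Keziou (2009), is $n^{-1}$ times
$$M_n(t)=n\int_I\phi'(1/c_t)\,d\Pi+\sum_{k=1}^nf_t(\hat U_k)=\nu_n(f_t)-nR(t).$$
The value $-\infty$ is allowed. The estimate $\hat t_n$ is any measurable global maximizer of $M_n$ on $\Theta$, and the test statistic is $T_n=2M_n(\hat t_n)$. A superscript $\circ$ marks the same objects computed from the $U_k$, that is, with known margins.

### 2.1. Examples

We say that $\phi$ has *order* $\gamma\ge0$ if $z^2\phi''(z)\le K(1+z^\gamma)$, or equivalently $z\psi'(z)\le K(1+z^{-\gamma})$.

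- The modified Kullback–Leibler divergence has order $0$. Here $\psi=\log$, and $\hat t_n$ is the MPL estimate.
- The Jensen–Shannon divergence, with $\phi''(z)=2/\{z(1+z)\}$, has order $0$.
- The Hellinger, Kullback–Leibler and $\chi^2$ divergences have orders $1/2$, $1$ and $2$.

## 3. The asymptotic behavior of the estimates

Put
$$V(u)=\max_j\frac1{u_j\wedge(1-u_j)},\qquad \Delta(u,v)=1\wedge\max_j\frac{|u_j-v_j|}{u_j\wedge(1-u_j)},\qquad D_j=u_j(1-u_j)\frac{\partial}{\partial u_j}.$$

**Definition 3.1.** (i) A measurable $G:I\to[0,\infty)$ is *tame* if $G(u)/K\le G(v)\le KG(u)$ whenever $\Delta(u,v)\le1/2$.

(ii) A family $(G_\delta)$ is *admissible* if its members are tame with a common constant and, for every $\epsilon>0$,
$$\|G_\delta\|\le K\delta,\qquad \|G_\delta1\{V>\epsilon\delta^{-2}\}\|=o(\delta)\quad(\delta\downarrow0).$$

Sums, products, powers and minima of tame functions are tame. So is $V$, and so is any positive, locally Lipschitz $G$ with $|D_j\log G|\le K$ for all $j$. Tameness replaces the product envelopes of BK.

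Let $\tau=(\tau_1,\dots,\tau_p)$ consist of positive, continuous, strictly increasing functions on $(0,1]$, regularly varying at $0$ with positive indices. Set
$$\Theta(\delta)=\{t\in\Theta:|t/\tau(\delta)|\le1\},\qquad \eta_n=\tau(n^{-1/2}),$$
and suppose that $\Theta(1)=\Theta$. In applications we specify $\tau$ only near $0$. Our conditions are as follows.

**(A.1)** There are $\beta\in(0,1]$ and an admissible family $(G_\delta)_{0<\delta\le1}$ such that, for $t,t'\in\Theta(\delta)$ and all $j$,
$$|f_t-f_{t'}|\le|(t-t')/\tau(\delta)|^\beta G_\delta,\qquad |D_jf_t|\le G_\delta.$$

**(A.2)** $\|\xi_t\|\le K\delta$ on $\Theta(\delta)$, and $R(t)\ge\delta^2/K$ on $\Theta\setminus\Theta(\delta)$.

**(A.3)** (i) With $Q_t=\xi_t^2+f_t^2+\rho(c_t)$, for every $\epsilon>0$,
$$\sup_{t\in\Theta(\delta)}\Pi\big(Q_t1\{|c_t-1|>\epsilon\}\big)=o(\delta^2).$$
(ii) There is a positive definite matrix $\Sigma$ such that, for $h,h'\in\mathcal C$,
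$$4\delta^{-2}\,\Pi(\xi_{\tau(\delta)h}\,\xi_{\tau(\delta)h'})\to h^\top\Sigma h'.$$

These conditions involve no derivative with respect to the parameter. The first theorem does not require a Gaussian limit.

**Theorem 3.1.** *Assume (A.1) and (A.2). Then $\hat t_n$ exists, and the following hold under independence.*

1. *For all $n$ and $0<A\le\sqrt n$, $\ P\{\hat t_n\notin\Theta(A/\sqrt n)\}\le K/A$. In particular $\hat t_n/\eta_n=O_P(1)$. The same is true of $\hat t_n^\circ$.*
2. *For every $A$,*
$$\sup_{h\in\mathcal C,\,|h|\le A}\big|\nu_n(f_{\eta_nh})-\nu_n^\circ(f_{\eta_nh})\big|=o_P(1),\qquad T_n-T_n^\circ=o_P(1).$$

*The $O_P$ and $o_P$ statements also hold under all contiguous alternatives.*

For $z\in\mathbb R^p$, let $\hat h(z)$ be the maximizer of $h^\top z-\frac12h^\top\Sigma h$ over $\mathcal C$.

**Theorem 3.2.** *Assume (A.1) and (A.3). Then (A.2) holds, and so do the following.*

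1. *Under independence there are random vectors $Z_n\Rightarrow N(0,\Sigma)$, not depending on $\phi$, such that*
$$M_n(\eta_nh)=h^\top Z_n-\tfrac12h^\top\Sigma h+o_P(1)\tag{3.1}$$
*uniformly on bounded subsets of $\mathcal C$. For each $h\in\mathcal C$, the true log-likelihood ratio $\sum_k\log c_{\eta_nh}(U_k)$ has the same expansion.*
2. *For $h_0\in\mathcal C$, the alternatives $t_T=\eta_nh_0$ are contiguous to independence. Under them,*
$$\hat t_n/\eta_n\Rightarrow\hat h(Z),\quad Z\sim N(\Sigma h_0,\Sigma),\qquad(\hat t_n-\hat t_n^\circ)/\eta_n=o_P(1).$$
*If $0$ is interior to $\Theta$, the limit is $N(h_0,\Sigma^{-1})$.*

**Remark 3.1.** The rate is optimal in each coordinate, even with known margins. By contiguity, if the $i$th coordinate of an estimate is $o_P(\eta_{n,i})$ under independence, it remains so under $t_T=\eta_nh_0$. Its error there is then of exact order $\eta_{n,i}$ whenever $h_{0,i}\ne0$.

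**Remark 3.2.** The regular case is $\tau_i(\delta)=\delta$. Let the family be differentiable in quadratic mean at $0$, with nonsingular information $\Sigma$. Suppose that $\nabla_tf_t$ and $D_j\nabla_tf_t$ have a tame envelope $G\in L^2(\Pi)$, and that $R(t)=\frac12t^\top\Sigma t+o(|t|^2)$.

Then (A.1) holds with $G_\delta=K\delta G$. Condition (A.3) is immediate except for the term $\rho(c_t)$. For that term, note that the set $\{|c_t-1|\le\epsilon\}$ already accounts for a fraction $1+O(\epsilon)+o(1)$ of $R(t)$, for every small $\epsilon$.

The envelope $G$ plays the role of BK's condition (C.2)(i), and the expansion of $R$ is the one computed in their proof. Their bounds on third derivatives and their conditions (C.4) and (C.5) are not needed.

## 4. Tests of independence

**Theorem 4.1.** *Assume (A.1) and (A.3). Let $t_T=\eta_nh_0$ with $h_0\in\mathcal C$, and let $Z\sim N(\Sigma h_0,\Sigma)$.*

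1. *We have $T_n\Rightarrow\max_{h\in\mathcal C}(2h^\top Z-h^\top\Sigma h)$. Under independence, this law is $\chi_p^2$ if $\mathcal C=\mathbb R^p$, and $\frac12\chi_0^2+\frac12\chi_1^2$ if $\mathcal C=[0,\infty)$.*
2. *Let $\Theta=[0,\bar t]$, $0<\alpha<1/2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The test rejecting when $T_n>z_\alpha^2$ has limiting power $\Phi(h_0\sqrt\Sigma-z_\alpha)$. No test of asymptotic level $\alpha$ has larger limiting power, even with known margins.*
3. *Let $\Theta=[0,\bar t]$, and fix $\epsilon_0>0$ with $[-\epsilon_0,\epsilon_0]$ in the range of $\psi$. For $t>0$ define a positive function $c_{-t}$ by*
$$\psi(c_{-t})=-\epsilon_0\tanh(f_t/\epsilon_0).$$
*If $M_n$ is maximized over $[-\bar t,\bar t]$, then $\hat t_n/\eta_n\Rightarrow N(h_0,\Sigma^{-1})$, and $T_n$ converges to a $\chi_1^2$ law with noncentrality $\Sigma h_0^2$.*

The laws in part 1 are the classical boundary laws of Chernoff (1954) and Self and Liang (1987).

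**Remark 4.1.** The idea of enlarging $\Theta$ to recover a $\chi^2$ limit is BK's. They continue the formula for $c_t$ to negative $t$. For the Gumbel family the continued formula has a simple zero along the curve $\ell=-t$, so $1/|c_t|$ is not integrable and even the $\chi^2$ criterion is undefined. The functions in part 3 are bounded away from $0$ and $\infty$, which removes this obstacle.

## 5. Applications to boundary families

Take $\Theta=\prod_i[0,\bar t_i]$, with $\bar t<1$ for the Galambos, Hüsler–Reiss and Gumbel–Barnett families. We assume one of the following.

- **(D.1)** $\phi$ has order $0$, and $\Theta$ is any such rectangle.
- **(D.2)** $\phi$ has order $\gamma>0$, the family is Gumbel, Joe, Galambos, Clayton or BB1, and $\Theta$ is small enough. The required size depends on $\gamma$ and the family, but not on $n$.

**Theorem 5.1.** *Under (D.1) or (D.2), the bivariate families of Section 1 satisfy (A.1) and (A.3), with the following values, where $l_n=\frac12\log n$.*

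| Family | $\eta_n$ | $\Sigma$ |
|---|---|---|
| Clayton, Gumbel–Barnett | $n^{-1/2}$ | $1$ |
| Gumbel, Joe | $(nl_n)^{-1/2}$ | $1$ |
| Galambos | $n^{-1/2}l_n^{-3/4}$ | $\frac18\sqrt{\pi/\log2}$ |
| Hüsler–Reiss | $n^{-1/2}l_n^{-3/4}$ | $\frac18\sqrt{2\pi}$ |
| BB1, BB3 | $\big(n^{-1/2},(nl_n)^{-1/2}\big)$ | identity |

*Hence Theorems 3.1, 3.2 and 4.1 apply. The null limit of $T_n$ is $\frac12\chi_0^2+\frac12\chi_1^2$ for the one-parameter families, and $\frac14\chi_0^2+\frac12\chi_1^2+\frac14\chi_2^2$ for BB1 and BB3.*

**Remark 5.1.** When $\hat t_n\asymp\eta_n$, the estimate of the original parameter satisfies $\hat\theta_n\sim2\log2/\log n$ for Galambos and $\hat\theta_n\sim(\log n)^{-1/2}$ for Hüsler–Reiss. Thus $\sqrt n\,\hat\theta_n$ is not tight under independence.

**Remark 5.2.** In the three families omitted from (D.2), $\Pi c_t^{-\gamma}=\infty$ for every $\gamma>0$ when all coordinates of $t$ are positive. The population criterion of a power divergence of positive order is then not finite.

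Condition (A.3) cannot be replaced by (A.2) in Theorem 3.2. Consider the $d$-variate Gumbel copula, given by $\ell^{1+t}=\sum_j(-\log u_j)^{1+t}$. Put $\alpha_d=d/(d-1)$, and let $N$ be a Poisson process on $(0,\infty)$ with points $z_i$ and mean measure $\mu(z,\infty)=z^{-\alpha_d}$.

**Theorem 5.2.** *Let $d\ge3$ and assume (D.1) or (D.2). The Gumbel family satisfies (A.1) and (A.2) with*
$$\eta_n=(d!/n)^{1-1/d}/(d-2)!.$$
*The alternatives $t_T=\eta_nh_0$, $h_0\ge0$, are contiguous to independence, so this rate is optimal. Under independence $T_n\Rightarrow2\sup_{h\ge0}M(h)$, where $M$ is the continuous version of*
$$M(h)=\int\psi(1+hz)\,(N-\mu)(dz)-\int\rho(1+hz)\,\mu(dz).$$
*For the MPL method, $\hat t_n/\eta_n$ converges in law to the unique maximizer of $M$. In that case the limit laws of $\hat t_n/\eta_n$ and $T_n$ both have mass $1-1/d$ at zero.*

## 6. Concluding remarks

At independence, the dual divergence method attains the optimal local rate without knowledge of the margins, even when the Fisher information is infinite. The user need not know this rate, since it does not enter $\hat t_n$ or $T_n$. Where logarithmic factors occur, convergence may be slow. Since $T_n$ is distribution-free under independence, its finite-sample critical values can be simulated from random permutations.

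## 7. Appendix

Probabilities are computed under independence unless stated otherwise. We use three standard tools.

- *Dudley's bound* (van der Vaart and Wellner 1996, Corollary 2.2.8). For a separable sub-Gaussian process with packing numbers $\mathcal D$, the expected supremum of the increments over distances at most $\epsilon$ is at most $K\int_0^\epsilon\sqrt{\log\mathcal D(z)}\,dz$.
- *The argmax theorem* (ibid., Theorem 3.2.2). If processes converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer, then tight sequences of their maximizers converge in law to it.
- *Le Cam's first and third lemmas* (van der Vaart 1998, Chapter 6).

### 7.1. Three lemmas on ranks

Let $\Pi_n$ be the uniform law on the grid $\{1/(n+1),\dots,n/(n+1)\}^d$, and let $\omega_n=1\wedge(V/n)$. The mean square comparison below follows the idea of Hájek (1961).

**Lemma 7.1.** *If $G$ is tame, then $\Pi_nG\le K\Pi G$. If also $f\in C^1(I)$ satisfies $|f|\le G$ and $|D_jf|\le G$ for all $j$, then*
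$$|\Pi_nf-\Pi f|\le K\Pi(G\omega_n),\qquad E\{f(\hat U_1)-f(U_1)\}^2\le K\Pi(G^2\omega_n).$$

*Proof.* The open cubes of side $1/(n+1)$ centered at the grid points are disjoint, and on each of them $G$ is comparable to its value at the center. This gives the first claim. Next, for all $u,v$,
$$|f(u)-f(v)|\le K\{G(u)\Delta(u,v)+G(v)\Delta(v,u)\}.\tag{7.1}$$
If one of the two values of $\Delta$ is at most $1/2$, this is the mean value theorem. Otherwise it follows from $|f|\le G$.

Partition $I$ into $n^d$ equal cubes. Each contains one grid point. Apply (7.1) to $u$ and the grid point $v$ of its cube, for which $\Delta(u,v)\le\omega_n(u)$ and $\Delta(v,u)\le\omega_n(v)$. Integrating, and applying the first claim to $G\omega_n$, gives the second claim.

Given $U_1=u$, the $j$th rank is $1+\mathrm{Bin}(n-1,u_j)$. So the conditional mean square of $\hat U_{1j}-u_j$ is
$$\{(n-1)u_j(1-u_j)+(1-2u_j)^2\}/(n+1)^2.$$
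Given $\hat U_1=v$, the variable $U_{1j}$ has mean $v_j$ and variance $v_j(1-v_j)/(n+2)$. Hence
$$E[\Delta(U_1,\hat U_1)^2\mid U_1]\le K\omega_n(U_1),\qquad E[\Delta(\hat U_1,U_1)^2\mid\hat U_1]\le K\omega_n(\hat U_1).$$
The last claim follows from (7.1) and the first claim applied to $G^2\omega_n$. ∎

Since $\Pi(V>z)\le2d/z$, we have $\Pi(V\wedge z)^2\le4dz$. The Cauchy–Schwarz inequality gives $\Pi(G\omega_n)\le Kn^{-1/2}\|G\|$. Splitting at $V=\epsilon n$, with $G^*=G1\{V>\epsilon n\}$, we also get
$$\Pi(G\omega_n)\le Kn^{-1/2}(\|G^*\|+\sqrt\epsilon\,\|G\|),\qquad \Pi(G^2\omega_n)\le\|G^*\|^2+\epsilon\|G\|^2.$$
Thus, for an admissible family and $G=G_{A/\sqrt n}$ with $A$ fixed,
$$n\Pi(G\omega_n)+n\Pi(G^2\omega_n)\to0.\tag{7.2}$$

Let $\pi_1,\dots,\pi_d$ be independent uniform permutations of $\{1,\dots,n\}$. For an array $a$ on $\{1,\dots,n\}^d$, put
$$S(a)=\sum_ka(\pi_1(k),\dots,\pi_d(k)),\qquad \bar S=S-ES,\qquad |a|_2^2=n^{-d}\sum a^2.$$
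The next lemma uses symmetrization of permutation sums, for which see Dümbgen (1998). We give a direct proof.

**Lemma 7.2.** *Let $a_h$ be arrays indexed by a subset of $[-1,1]^p$, with $|a_h-a_{h'}|\le|h-h'|^\beta b$ entrywise. For $0<\epsilon\le1$,*
$$E\sup_{|h-h'|\le\epsilon}|\bar S(a_h)-\bar S(a_{h'})|\le K\epsilon^{\beta/2}\sqrt n\,|b|_2.$$
*In particular $E|\bar S(a)|\le K\sqrt n\,|a|_2$. The same bounds hold for centered i.i.d. sums, with $L^2$ norms in place of $|\cdot|_2$.*

*Proof.* Let $E_j$ integrate out $\pi_j$. Since $\bar S=\sum_jE[S-E_jS\mid\pi_1,\dots,\pi_j]$, Jensen's inequality and symmetry reduce the problem to $S-E_dS$. Write
$$a[k,l]=a(\pi_1(k),\dots,\pi_{d-1}(k),\pi_d(l)),\qquad y_{kl}=a[k,k]+a[l,l]-a[k,l]-a[l,k].$$
Then $\sum_{k<l}y_{kl}=n(S-E_dS)$.

Choose a set $\mathcal M$ of $\lfloor n/2\rfloor$ disjoint pairs, uniformly and independently of the permutations, and put $Y=\sum_{\mathcal M}y_{kl}$. Every pair is chosen with the same probability, which is at least $1/n$. So $E[Y\mid\pi_1,\dots,\pi_d]$ is $S-E_dS$ times a constant that is at least one, and it suffices to bound $Y$.

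Given $\mathcal M$, exchanging $\pi_d(k)$ and $\pi_d(l)$ for a pair in $\mathcal M$ preserves the law and changes the sign of that term only. We may therefore insert independent random signs in $Y$. Conditionally on everything else, the resulting process in $h$ is sub-Gaussian for the metric $B|h-h'|^\beta$, where
$$B^2=\sum_{\mathcal M}(b[k,k]+b[l,l]+b[k,l]+b[l,k])^2,\qquad EB^2\le8n|b|_2^2.$$
Dudley's bound gives $KB\int_0^{\epsilon^\beta}\sqrt{\log(K/z)}\,dz\le KB\epsilon^{\beta/2}$.

The second claim is the case $a_h=ha$. For i.i.d. sums, ordinary symmetrization replaces the pairing. ∎

The uniform margins of $c_t$ enter through the next lemma.

**Lemma 7.3.** *Under (A.1) and (A.2), $\sup_{t\in\Theta(\delta)}\|\Pi(f_t\mid u_j)\|=o(\delta)$ for each $j$.*

*Proof.* We have
$$|f_t-2\xi_t|\le K|f_t|(|f_t|+|\xi_t|),\qquad-\xi_t\le K|f_t|.$$
Near $c_t=1$ these follow from Taylor's formula, and elsewhere $|f_t|$ is bounded below.

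Put $\Gamma=\Pi(G_\delta^2\mid u_j)$ and $H=\Pi(\xi_t^2\mid u_j)$. Both have integral $O(\delta^2)$. Since $\Pi(c_t\mid u_j)=1$ and $|f_t|\le G_\delta$, we have $H=-2\Pi(\xi_t\mid u_j)\le K\Gamma^{1/2}$. Consequently
$$\Pi(f_t\mid u_j)^2\le K(H\Gamma^{1/2}+\Gamma^2+\Gamma H).$$
By tameness, $\Gamma(u_j)\le K\delta^2/\{u_j\wedge(1-u_j)\}$. Fix $\epsilon\le1$. Where $u_j\wedge(1-u_j)\ge\delta^2/\epsilon$, the right side is at most $K\sqrt\epsilon\,(H+\Gamma)$, and this region contributes at most $K\sqrt\epsilon\,\delta^2$ to the integral. By Jensen's inequality, the rest contributes at most $\|G_\delta1\{V>\epsilon\delta^{-2}\}\|^2=o(\delta^2)$. Let $\epsilon\downarrow0$. ∎

### 7.2. Proofs of the general theorems

By regular variation, for each $A$ there is $A'$ such that, for small $\delta$,
$$A\tau(\delta)\le\tau(A'\delta)\le K\tau(\delta).$$
We use this to pass between the sets $\Theta(\delta)$ and bounded sets of $h$.

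**Proof of Theorem 3.1.** By (A.1), $\nu_n(f_t)$ is continuous in $t$. By Fatou's lemma, $R$ is lower semicontinuous. Hence $M_n$ attains its maximum.

(1) We have $E\nu_n(f)=n(\Pi_nf-\Pi f)$. Lemmas 7.1 and 7.2 give, for all $\delta\le1$,
$$E\sup_{t\in\Theta(\delta)}|\nu_n(f_t)|\le K\sqrt n\,\delta.$$
Put $\delta_i=1\wedge(2^iA/\sqrt n)$. If $\hat t_n\in\Theta(\delta_{i+1})\setminus\Theta(\delta_i)$, then $M_n(\hat t_n)\ge M_n(0)=0$ and (A.2) force
$$\sup_{t\in\Theta(\delta_{i+1})}\nu_n(f_t)\ge n\delta_i^2/K.$$
By Markov's inequality this has probability at most $K/(2^iA)$. Sum over the $i\ge0$ with $\delta_i<1$. The proof for $\hat t_n^\circ$ is the same.

(2) Fix $h$, and put $f=f_{\eta_nh}$ and $X=\sum_k\{f(\hat U_k)-f(U_k)\}$. Given the marginal order statistics $\mathcal O$, the ranks are independent uniform permutations, so $X$ has the form $S(a)$. Lemmas 7.1 and 7.2 and (7.2) give
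$$E\big|X-E[X\mid\mathcal O]\big|\le K\big[nE\{f(\hat U_1)-f(U_1)\}^2\big]^{1/2}\to0.$$
Moreover,
$$E[X\mid\mathcal O]=n(\Pi_nf-\Pi f)-n(W_n-\Pi f),\qquad W_n=n^{-d}\sum_{k_1,\dots,k_d}f(U_{k_11},\dots,U_{k_dd}).$$
The first term tends to zero by Lemma 7.1 and (7.2). For the second, let $f=\sum_Jf^J$ be the orthogonal Hoeffding decomposition over $J\subset\{1,\dots,d\}$. Then $EW_n=\Pi f$ and, by Lemma 7.3,
$$n^2\operatorname{Var}W_n=\sum_{J\ne\emptyset}n^{2-|J|}\|f^J\|^2\le n\sum_j\|\Pi(f\mid u_j)\|^2+\|f\|^2\to0.$$
Thus $X=o_P(1)$ for each $h$.

On bounded sets, Lemma 7.2 shows that both centered processes are asymptotically equicontinuous, and the mean of $\nu_n(f_{\eta_nh})$ tends to zero uniformly by (7.2). So the convergence is uniform. Together with (1), this gives $T_n-T_n^\circ=o_P(1)$. Contiguity preserves $O_P$ and $o_P$ statements. ∎

**Proof of Theorem 3.2.** On $\{|c_t-1|\le\epsilon\}$, with $\epsilon\le1/2$, we have $|f_t-2\xi_t|\le K\epsilon|f_t|$ and $|\rho(c_t)-f_t^2/2|\le K\epsilon f_t^2$. With (A.3)(i) this gives, uniformly on $\Theta(\delta)$,
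$$\|f_t-2\xi_t\|=o(\delta),\qquad R(t)=\tfrac12\|f_t\|^2+o(\delta^2).\tag{7.3}$$
As $\|\xi_t\|\le\sqrt2$ always, the first half of (A.2) follows. By (A.3)(ii) and the Hölder bound in (A.1),
$$\delta^{-2}R(\tau(\delta)h)\to\tfrac12h^\top\Sigma h\tag{7.4}$$
uniformly on bounded sets.

For small $\delta_0$, every $t\in\Theta(\delta_0)\setminus\Theta(\delta)$ equals $\tau(\delta')h$ with $|h|=1$ and $\delta<\delta'\le\delta_0$. So $R(t)\ge\delta^2/K$ by (7.4). Outside $\Theta(\delta_0)$, $R$ is bounded away from zero, because it is lower semicontinuous and vanishes only at $0$. This proves (A.2).

Let $e_i$ be the coordinate vectors, and put $Z_{n,i}=\nu_n^\circ(2\xi_{\eta_ne_i})$. Since $2\Pi\xi_t=-\|\xi_t\|^2$, condition (A.3) and the Lindeberg–Feller theorem give $Z_n\Rightarrow N(0,\Sigma)$. Expanding the square and using (A.3)(ii) shows that
$$n\Big\|\xi_{\eta_nh}-\sum_ih_i\xi_{\eta_ne_i}\Big\|^2\to0.$$
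With (7.3) and (7.4), this gives (3.1) for $M_n^\circ$ at each $h$. Lemma 7.2 makes it uniform, and Theorem 3.1 transfers it to $M_n$.

For $\xi=\xi_{\eta_nh}$, condition (A.3)(i) gives $\max_k|\xi(U_k)|=o_P(1)$ and $\sum_k\xi^2(U_k)=n\|\xi\|^2+o_P(1)$. Hence
$$2\sum_k\log\{1+\xi(U_k)\}=\nu_n^\circ(2\xi)-2n\|\xi\|^2+o_P(1),$$
which is the stated expansion of the log-likelihood ratio.

Le Cam's lemmas now give contiguity, and $Z_n\Rightarrow N(\Sigma h_0,\Sigma)$ under the alternatives. The quadratic in (3.1) is strongly concave on the convex set $\mathcal C$. By tightness, both $\hat t_n/\eta_n$ and $\hat t_n^\circ/\eta_n$ therefore equal $\hat h(Z_n)+o_P(1)$. The map $\hat h$ is continuous, which completes the proof. ∎

**Proof of Theorem 4.1.** Part 1 follows from (3.1) and tightness.

In part 2, $T_n=(Z_n\vee0)^2/\Sigma+o_P(1)$, which gives the power. By Theorem 3.2(1), the Neyman–Pearson test against $\eta_nh_0$ with known margins has the same limiting power.

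For part 3, the map $z\mapsto-\epsilon_0\tanh(z/\epsilon_0)$ is Lipschitz, so the enlarged family satisfies (A.1). The functions $c_{-t}$ take values in a fixed compact subset of $(0,\infty)$. Hence $Q_{-t}\le Kf_t^2$. Since also $|f_{-t}|\le|f_t|$, condition (A.3)(i) is inherited. Further, $|f_{-t}+f_t|\le|f_t|\wedge K|f_t|^3$, so $\|f_{-t}+f_t\|=o(\delta)$ uniformly on $\Theta(\delta)$. This gives (A.3)(ii) on $\mathbb R$, and it extends the conclusion of Lemma 7.3 to negative $t$.

At negative $t$, the preceding proofs use the copula property only through that lemma and the boundedness of $\|\xi_t\|$. They therefore apply with $\mathcal C=\mathbb R$. ∎

### 7.3. Verification of the conditions

Write $\partial_i=\partial/\partial t_i$ and $\tau=\tau(\delta)$. Put
$$x_j=-\log u_j,\quad r=\sum_jx_j,\quad L=1+\log V,\quad I_\delta=\{V\le\delta^{-3}\},$$
$$J(z)=z\wedge\sqrt z,\qquad \zeta(z)=\sqrt{1+z}-1\le J(z).$$
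Note that $1/V\le x_j\le\log V$, and that $|D_jF|\le|x_j\,\partial F/\partial x_j|$ for any differentiable $F$.

Call a family $(H_\delta)$ *Lindeberg* if $\|H_\delta1\{H_\delta>\epsilon\}\|=o(\delta)$ for every $\epsilon>0$. This property is preserved by sums.

**Lemma 7.4.** *Let $\phi$ have order $\gamma$, let $\Theta=\prod_i[0,\bar t_i]$, and let $\beta\in(0,1]$. Assume the following.*

*(a) For all $t$ and $u$,*
$$|t_i\partial_i\log c_t|\le Kt_i^\beta V^{1/40},\qquad|D_j\log c_t|\le KV^{1/40},\qquad c_t^{-\gamma}\le KV^{1/10}.$$

*(b) There is an admissible family $(H_\delta)$ such that, for small $\delta$, $t\in\Theta(\delta)$ and $u\in I_\delta$,*
$$c_t\ge\tfrac12,\qquad|\xi_t|+|D_j\log c_t|\le H_\delta,\qquad|t_i\partial_i\log c_t|\le(t_i/\tau_i)^\beta H_\delta.$$

*Then (A.1) holds. Uniformly on $\Theta(\delta)$, $\|\xi_t\|\le K\delta$ and $\Pi(Q_t1_{I\setminus I_\delta})=o(\delta^2)$. If $(H_\delta)$ is Lindeberg, then (A.3)(i) holds.*

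*Proof.* The functions $N_\delta=V^{1/8}(1\wedge\delta^3V)$ are uniformly tame, and
$$\|N_\delta\|^2\le\delta^{2.1}\Pi V^{0.95}=o(\delta^2).$$
Every first derivative satisfies $|\partial f_t|\le K(1+c_t^{-\gamma})|\partial\log c_t|$. Use (b) on $I_\delta$ and (a) off $I_\delta$, and integrate in each $t_i$. This gives (A.1) with $G_\delta=K(H_\delta+N_\delta)$. For $\delta$ bounded away from zero, $KN_\delta$ alone suffices.

On $I_\delta$ we have $c_t\ge1/2$, so $Q_t\le K\xi_t^2\le KH_\delta^2$. Everywhere $Q_t\le K(c_t+V^{1/4})$, because $\rho(z)\le Kz$ for $z\ge1$ and $\rho(z)\le|\psi(z)|$ for $z\le1$. Uniform margins give $\Pi(c_t1_{I\setminus I_\delta})\le2d\delta^3$. The remaining claims follow. ∎

We also need an elementary integral. If $k\asymp k'$ and $k\lambda\to0$, then
$$4\int_0^\infty\zeta(k/w)\,\zeta(k'/w)\,e^{-\lambda w}w\,dw=kk'\Big\{\log\frac1{k\lambda}+O(1)\Big\}.\tag{7.5}$$
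Indeed, the range $w\le k$ contributes $O(k^2)$, and on $w>k$ we have $2\zeta(k/w)=k/w+O(k^2/w^2)$.

**Proof of Theorem 5.1: the families other than Galambos and Hüsler–Reiss.** Steps 1 and 2 include the Gumbel family in every dimension.

*Step 1: the densities.* Put $A_t=(1-C)^{1+t}$ for Joe, and $\theta=1+t_2$ for BB3. Differentiation gives
$$\begin{aligned}
\text{Gumbel:}\quad&c_t=e^{r-\ell}\prod_j(x_j/\ell)^t\,\Big\{1+t\sum_{m=1}^{d-1}p_m(t)\ell^{-m}\Big\},\\
\text{Joe:}\quad&c_t=(\bar u_1\bar u_2)^tA_t^{-t/(1+t)}(1+t/A_t),\\
\text{BB1:}\quad&c_t=(1+t_1)e^{(1+t_1)r-(1+2t_1)\ell}\Big\{\frac{\mathcal E(x)\mathcal E(y)}{\mathcal E(\ell)^2}\Big\}^{t_2}\Big\{1+\frac{t_2e^{t_1\ell}}{(1+t_1)\mathcal E(\ell)}\Big\},\\
\text{BB3:}\quad&c_t=e^{r-\ell+t_1(x^\theta+y^\theta-2\ell^\theta)}(xy/\ell^2)^{t_2}(1+t_1\theta\ell^{t_2}+t_2/\ell),\\
\text{Gumbel–Barnett:}\quad&c_t=e^{-txy}\{(1+tx)(1+ty)-t\}.
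\end{aligned}$$
Clayton is BB1 with $t_2=0$.

The Gumbel bracket is $\ell^{-d}P_d(\ell)$, where $P_1=\ell$ and $P_{k+1}=(\ell+k+kt)P_k-\ell P_k'$. By induction, each $p_m$ is a polynomial with nonnegative coefficients and positive constant term, and $p_{d-1}(0)=(d-2)!$.

Each density thus has the form
$$c_t=e^{a_t}(1+t_pe^{b_t}),\qquad a_0=0.\tag{7.6}$$
For BB3, the factor $1+t_1\theta\ell^{t_2}$ is absorbed into $e^{a_t}$. For Clayton and Gumbel–Barnett the second factor in (7.6) is absent, and the corresponding terms below are omitted.

Let $\mathscr P$ be the class of $C^2$ functions of $(t,u)$ whose derivatives of order $0$, $1$ and $2$ with respect to the $\partial_i$ and $D_j$ are $O(L^m)$ for some $m$. It is an algebra containing $t_i$, $x_j$, $\log x_j$ and $\log\bar u_j$. It has the following closure properties.

- It is closed under $(F_1,F_2)\mapsto\log(e^{F_1}+e^{F_2})$ and, for $F_1,F_2\le0$, under $\log(e^{F_1}+e^{F_2}-e^{F_1+F_2})$. Both maps have bounded first and second derivatives.
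- If $F\in\mathscr P$, then $e^F\in\mathscr P$ provided $e^F=O(L^m)$, and $\log F\in\mathscr P$ provided $F\ge1/K$.
- If $0<F=O(L^m)$, then $\log F\in\mathscr P$ if and only if $\log\mathcal E(F)\in\mathscr P$.

For the last property, write $\log\mathcal E(F)=\log F+\chi(t_1F)$, where $\chi(z)=\log\int_0^1e^{wz}dw$ satisfies $0\le\chi',\chi''\le1$. The derivative of this expression in $\log F$ is at least one, so implicit differentiation applies.

For Gumbel, BB1 and BB3 we have $\max_jx_j\le\ell\le r$, because convex functions vanishing at zero are superadditive. Their defining equations then show that $\log\ell$ and $\ell$ belong to $\mathscr P$. The displayed formulas now give, for all six families,
$$a_t,b_t\in\mathscr P,\qquad b_t\le KL.$$
They also give $a_t\ge-K|t|L$ for Gumbel, Joe, Clayton and BB1.

Put $s=e^{b_0}$. For $d=2$ it equals $1/r$, except for Joe, where $s=1/(1-e^{-r})=1/r+O(1)$. For the $d$-variate Gumbel family, $s=\sum_mp_m(0)r^{-m}$. In all cases $|D_j\log s|\le K$. Since $r$ has the Gamma$(d)$ law, as $z\to\infty$,
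$$\Pi(s>z)\sim\frac1{d!}\Big\{\frac{(d-2)!}z\Big\}^{\alpha_d},\qquad \Pi(s1\{V>z\})\le Kz^{-1/2}.\tag{7.7}$$
For the second bound, use $s\le K(1+r^{1-d})$ and, for each $j$, $r^{d-1}\ge x_j^{1/2}\prod_{i\ne j}x_i^{1-1/(2d-2)}$.

*Step 2: the envelopes.* For the coordinate $t_p$ in (7.6), take
$$\tau_p=\delta\{\log(1/\delta)\}^{-1/2}\quad(d=2),\qquad \tau_p=(d!\,\delta^2)^{1/\alpha_d}/(d-2)!\quad(d\ge3).$$
For any other coordinate take $\tau_i=\delta$.

Since $1\wedge t_pe^{b_t}\le t_p^\beta e^{K\beta L}$, the first two bounds of Lemma 7.4(a) hold for small $\beta$. The third is trivial under (D.1). Under (D.2) it follows from $a_t\ge-K|t|L$.

On $I_\delta$ we have $|t|L^m\to0$ uniformly over $t\in\Theta(\delta)$. Also $a_t$, $D_ja_t$, $b_t-b_0$ and $D_j(b_t-b_0)$ are $O(|t|L^m)$. Hence (b) holds, for any $\beta\le1/2$, with
$$H_\delta=K\{|\tau|L^m+J(\tau_ps)\}.$$
By (7.7), $\|J(\tau_ps)\|^2$ is $O(\tau_p^2\log(1/\tau_p))$ for $d=2$, and $O(\tau_p^{\alpha_d})$ for $d\ge3$. Both are $O(\delta^2)$. As $J(z)^2\le z$, (7.7) also gives
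$$\Pi\big(J(\tau_ps)^21\{V>\epsilon\delta^{-2}\}\big)=O(\tau_p\delta)=o(\delta^2).$$
So $(H_\delta)$ is admissible. For $d=2$ it is Lindeberg, because $\Pi(\tau_ps1\{\tau_ps>\epsilon\})=O(\tau_p^2)=o(\delta^2)$.

*Step 3: the covariance for $d=2$.* On $I_\delta$, (7.6) gives
$$2\xi_t=t^\top\nabla a_0+2\zeta(t_ps)+o(1)H_\delta.$$
The complement of $I_\delta$ is negligible by Lemma 7.4 and admissibility. Therefore, in $L^2(\Pi)$,
$$2\xi_{\tau h}=\pm\delta h_1(1-x)(1-y)+2\zeta(h_p\tau_p/r)+o(\delta).$$
The first term is absent for Gumbel and Joe, and its sign is negative only for Gumbel–Barnett.

Now $\|(1-x)(1-y)\|=1$, and the cross products are $O(\delta\tau_p)=o(\delta^2)$. By (7.5) with $\lambda=1$, the inner product of the second terms for $h$ and $h'$ is $h_ph_p'\delta^2+o(\delta^2)$. This proves (A.3)(ii) with $\Sigma$ the identity.

**Proof of Theorem 5.1: the Galambos and Hüsler–Reiss families.**

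*Step 1: a common form.* Put $v=\log(x/y)$, $w=\sqrt{xy}$, $\Lambda_t=\log(1/t)$ and $a=1/\theta$. Define, for Galambos and Hüsler–Reiss respectively,
$$k_t(v)=(1+\theta)\{2\cosh(\theta v/2)\}^{-2-1/\theta},\qquad k_t(v)=\frac{\Phi'(a)}{2a}e^{-v^2/(8a^2)}.$$
Then $g(v)=e^{-v/2}k_t(v)$ is the density of the distribution function
$$F(v)=1-(1+e^{\theta v})^{-1-1/\theta},\qquad\text{respectively}\qquad F(v)=\Phi\Big(a+\frac v{2a}\Big).$$
In both cases $\partial_x\ell=F(v)$ and $\partial_y\ell=F(-v)$. With $\bar F=1-F$, it follows that
$$c_t=e^B\{F(v)F(-v)+q_t\},\qquad B=x\bar F(v)+y\bar F(-v),\qquad q_t=k_t(v)/w.\tag{7.8}$$
Note that $g(v)=yq_t$ and $g(-v)=xq_t$.

For Galambos, with $z=\theta v/2$ and $\theta=\log2/\Lambda_t$,
$$\partial_v\log k_t=-(\theta+\tfrac12)\tanh z,\qquad t\partial_t\log k_t=\frac{\theta^2/(1+\theta)+\log(2\cosh z)-(1+2\theta)z\tanh z}{\log2}.$$
For Hüsler–Reiss, $a^2\sim2\Lambda_t$ as $t\to0$, and
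$$\partial_v\log k_t=-\frac v{4a^2},\qquad t\partial_t\log k_t=\frac{1-\Phi(a)}{\Phi'(a)}\Big(a+\frac1a-\frac{v^2}{4a^3}\Big).$$
Thus, for all $t\in(0,\bar t]$ and all $v$,
$$|\partial_v\log k_t|+|t\partial_t\log k_t|\le K(1+v^2/\Lambda_t^2).\tag{7.9}$$
The same formulas, together with $\log(2\cosh z)>z\tanh z$ and $1-\Phi(a)\sim\Phi'(a)/a$, give $\kappa\in(0,1)$ such that, for small $t$,
$$\partial_v\log g\le-\kappa\quad(v\ge-3.6\Lambda_t),\qquad t\partial_t\log k_t\ge\kappa\quad(|v|\le3.6\Lambda_t).\tag{7.10}$$

Finally, let $\vartheta=\log2$ for Galambos and $\vartheta=1/2$ for Hüsler–Reiss. As $t\to0$,
$$k_t(z\sqrt{\Lambda_t})/t\to\tfrac14e^{-\vartheta z^2/8}\ \text{ locally uniformly},\qquad k_t(z\sqrt{\Lambda_t})\le Kte^{-|z|}.\tag{7.11}$$
The limit is a direct expansion. The bound follows from it because $k_t$ is even and log-concave.

*Step 2: pointwise bounds.* Let $\partial$ stand for $t\partial_t$, $x\partial_x$ or $y\partial_y$. Everywhere,
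$$|\partial\log F(\pm v)|\le K(1+v^2).$$
For Hüsler–Reiss this follows from $(\log\Phi)'(z)\le K\{1+\max(-z,0)\}$. For Galambos, write $F=1-e^{-m}$ with $m=(1+1/\theta)\log(1+e^{\theta v})$. Then $|\partial\log F|\le|\partial\log m|\le K(1+|v|)$. By (7.8) and (7.9), we obtain the global bound
$$|\partial\log c_t|\le KL^3.\tag{7.12}$$

Now let $t$ be small and $V\le t^{-3}$. Then $|v|\le3.5\Lambda_t$ and $r\le6\Lambda_t$. By (7.10), $g(v+z)\le g(v)e^{-\kappa z}$ for $z\ge0$. Integrating in $z$, and using (7.9) for the derivative in $t$, we get
$$\bar F(\pm v)+|\partial\bar F(\pm v)|\le Kg(\pm v),\qquad B+|\partial B|\le Kr^2q_t.$$
Comparing $g$ with its translate by $\Lambda_t/10$ gives $\bar F(\pm v)\le t^{\kappa/10}$. So $B\le rt^{\kappa/10}\to0$ uniformly. Substitution in (7.8) yields
$$c_t\ge\tfrac12,\qquad|c_t-1-q_t|\le K(r+r^2)q_t,\qquad|\partial\log c_t|\le K\{1\wedge q_t+(r+r^2)q_t\}.\tag{7.13}$$
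In particular $c_t\to1$ pointwise as $t\to0$.

We can now check Lemma 7.4(a). If $t$ is small and $V<t^{-1/2}$, then $q_t\le KtV\le Kt^{1/2}$, and we use (7.13). Otherwise $L^3\le Kt^{1/160}V^{1/40}$, and we use (7.12). For Galambos, $F(\pm v)\ge\frac12e^{-\theta|v|}$, which gives the bound on $c_t^{-\gamma}$ under (D.2).

*Step 3: the envelope.* Take $\tau=\delta\{\log(1/\delta)\}^{-3/4}$ and $\Lambda=\Lambda_\tau$, so that $\delta^2\sim\tau^2\Lambda^{3/2}$. Put
$$\bar k(v)=\tau e^{-|v|/\sqrt\Lambda},\qquad\bar q=\bar k/w,\qquad H_\delta=K\{J(\bar q)+(r+r^2)\bar q\}.$$
For $t\le\tau$, (7.10) and (7.11) give $q_t\le K(t/\tau)^\kappa\bar q$ on $I_\delta$. Hence (7.13) gives the inequalities of Lemma 7.4(b) for $\beta\le\kappa/2$. The functions $H_\delta$ are uniformly tame.

In the present coordinates, $d\Pi=e^{-r}w\,dw\,dv$ and $r=2w\cosh(v/2)$. Therefore
$$\begin{aligned}
\|(r+r^2)\bar q\|^2&\le K\int\bar k^2\,dv=O(\tau^2\sqrt\Lambda)=o(\delta^2),\\
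\|J(\bar q)\|^2&\le K\int\bar k^2\log(1/\bar k)\,dv=O(\delta^2),\\
\Pi\big(J(\bar q)^21\{\bar q>\epsilon\}\big)&\le\epsilon^{-1}\int\bar k^2\,dv=o(\delta^2),\\
\Pi\big(J(\bar q)^21\{V>\epsilon\delta^{-2}\}\big)&\le\tau\,\Pi\big((xy)^{-1/2}1\{V>\epsilon\delta^{-2}\}\big)=O(\tau\delta)=o(\delta^2).
\end{aligned}$$
So $(H_\delta)$ is admissible and Lindeberg. Lemma 7.4 gives (A.1) and (A.3)(i).

*Step 4: the covariance.* By (7.13) and the preceding bounds, $\|\xi_{h\tau}-\zeta(q_{h\tau})\|=o(\delta)$. Let $h,h'>0$, put $v=z\sqrt\Lambda$, and apply (7.5) with
$$k=k_{h\tau}(v),\qquad k'=k_{h'\tau}(v),\qquad\lambda=2\cosh(v/2).$$
For fixed $z$ we have $\log\{1/(k\lambda)\}\sim\Lambda$. By (7.11), the integral in $w$ is at most $K\tau^2\Lambda(1+|z|)e^{-|z|}$ for all $z$. Dominated convergence gives
$$\frac{4\Pi(\xi_{h\tau}\xi_{h'\tau})}{\tau^2\Lambda^{3/2}}\to\frac{hh'}{16}\int e^{-\vartheta z^2/4}\,dz=\frac{hh'}8\sqrt{\frac\pi\vartheta}.$$
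This is (A.3)(ii) with the stated constants. ∎

**Proof of Theorem 5.2.** Step 2 of the first part of the preceding proof gives (A.1) and $\|\xi_t\|\le K\delta$ on $\Theta(\delta)$.

On $I_\delta$ we have $|\log c_t-\log(1+ts)|\le KtL^m$. For $e^z\ge1/2$, the derivatives of $\psi(e^z)$ and $\rho(e^z)$ are bounded in absolute value by $K$ and $K|e^z-1|$. Moreover $sL^m$ is integrable, $\tau=o(\delta)$, and the complement of $I_\delta$ is negligible. Hence, uniformly for bounded $h$,
$$\|f_{h\tau}-\psi(1+h\tau s)\|=o(\delta),\qquad R(h\tau)=\Pi\rho(1+h\tau s)+o(\delta^2).\tag{7.14}$$

Let $\mu_\delta$ be $\delta^{-2}$ times the law of $\tau s$. By (7.7), $\mu_\delta(z,\infty)\to z^{-\alpha_d}$ and $\mu_\delta(z,\infty)\le Kz^{-\alpha_d}$. Since $1<\alpha_d<2$,
$$\int Q\,d\mu_\delta\to\int Q\,d\mu\quad\text{for every continuous }Q\text{ with }|Q|\le KJ^2.\tag{7.15}$$
In particular,
$$\delta^{-2}R(h\tau)\to\int\rho(1+hz)\,\mu(dz).$$
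The limit is a positive multiple of $h^{\alpha_d}$. The convergence is locally uniform, because $\rho(1+hz)$ increases in $h$. Condition (A.2) now follows exactly as it did from (7.4).

Let $F(z)$ be a finite linear combination of functions $\psi(1+hz)$, so that $|F|\le KJ$. With $\delta=n^{-1/2}$,
$$E\exp\{\mathrm i\,\nu_n^\circ(F(\eta_ns))\}=\exp\Big\{\int(e^{\mathrm iF}-1-\mathrm iF)\,d\mu_\delta+O(n\eta_n^2)\Big\}.$$
By (7.15), this tends to $E\exp\{\mathrm i\int F\,d(N-\mu)\}$. With (7.14), the finite-dimensional laws of $M_n^\circ(\eta_n\cdot)$ converge to those of $M$. Lemma 7.2 gives weak convergence uniformly on compact sets, with a continuous limit. Theorem 3.1(2) transfers it to $M_n$. Theorem 3.1(1) then gives $T_n\Rightarrow2\sup M$.

Now take $\psi=\log$. Then $M_n^\circ(\eta_nh)$ is the true log-likelihood ratio, and the exponential formula for Poisson processes gives $Ee^{M(h)}=1$. Contiguity follows from Le Cam's first lemma. In this case
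$$M(h)=hW-\sum_i\{hz_i-\log(1+hz_i)\},\qquad W=\int z\,(N-\mu)(dz).$$
This function is strictly concave, with derivative $W-\sum_ihz_i^2/(1+hz_i)$. The derivative equals $W$ at zero, and it tends to $-\infty$ as $h\to\infty$ because $\sum_iz_i=\infty$. So the maximizer is unique, and the argmax theorem applies.

The maximizer and the maximum vanish exactly when $W\le0$. The variable $W$ is centered and stable of index $\alpha_d$, with only positive jumps. For such a law $P(W\le0)=1/\alpha_d$ (Zolotarev 1986; see also Battey, McCullagh and Xiang 2024, Section 4). This equals $1-1/d$. ∎
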